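# The Final Level of Capital as a Function of the Preference for Capital in Growth Models with Constant Returns

Claude

*Autonomous unpublished manuscript*

*The paper asks whether a planner who values capital more highly leaves more capital at the end of a finite plan. For one-sector models with a stationary constant-returns technology and homogeneous utility, this is proved in continuous time. In discrete time it holds up to a best possible factor, the ratio of the extreme growth factors of a single period. For the MUBELIN model of Grindea and Samuel, exact monotonicity for all data holds if and only if the lowest admissible share of consumption is at least 1/e of the highest. If the whole output may be invested and the horizon is long enough, the number of reversals tends to infinity as the period is shortened.*

## 1. INTRODUCTION

Grindea and Samuel [3] proposed to replace the final constraint on capital in a finite plan by a utility function containing capital. In their MUBELIN model one maximizes

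$$\sum_{n=0}^{N-1}C_n^{1-\alpha}K_n^{\alpha},\qquad 0\le\alpha<1,$$

with a linear production function and a rate of investment in $[\gamma,\delta]$. The weight $\alpha$ is thus the instrument which provides for the years after the plan. Their paper closes with the observation that, in ten computed variants, the final capital $K_N$ rises with $\alpha$.

We ask whether this observation is a law. A greater weight on capital encourages accumulation. It also makes the utility more concave in consumption, and so makes the planner less willing to postpone consumption.

Capital appears in the utility function already in Kurz [4]. Over an infinite horizon, the preference for capital accelerates growth in the deterministic model of Zou [10], while under risk its effect is ambiguous (Smith [9]). The general comparison theorems rest on increasing differences; see Amir, Mirman and Perkins [2], Amir [1] and Light [5, Theorem 3]. Ma and Toda [6, Proposition 3.3] show that, for a separable utility with a fixed consumption term, a higher marginal utility of wealth lowers consumption in every state. These theorems order the policies, and through them the trajectories. In our problem the trajectories are not ordered: at an intermediate moment, the planner with the greater $\alpha$ may hold an arbitrarily small fraction of the capital of the other (Proposition 4.2).

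The final moment turns out to be exceptional. We prove the following.

a) Let the technology be stationary with constant returns, with one-period growth factors ranging from $a>0$ to $b$, and let the utility be homogeneous of a fixed non-zero degree. A higher marginal valuation of capital in terms of consumption then multiplies $K_N$ by at least $a/b$, whatever the horizon and the discount factor. The constant is best possible. In continuous time the final capital never falls (Theorems 3.1 and 3.2, Proposition 3.1).

b) In the MUBELIN model, $K_N$ is non-decreasing in $\alpha$ for all productivities, depreciation rates and horizons if and only if $(1-\delta)/(1-\gamma)\ge1/e$ (Theorem 4.1).

c) In the same model, let $\delta=1$ and shorten the period, so that the net productivity $r$ per period tends to zero. If the horizon is long enough, $K_N$ has at least $(2r)^{-1/2}-O(1)$ strict local minima as a function of $\alpha$, and its last decrease occurs at $\alpha=\sqrt{r/2}+O(r)$ (Theorem 5.1).

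Two classical ideas are used. Our ordering of utilities is the Spence–Mirrlees condition of static comparative analysis [7]. The link between the final capital and the optimal value comes from the constancy of the Hamiltonian [8], of which Lemma 2.1 gives a discrete substitute.

## 2. CONTROL SYSTEMS WITH CONSTANT RETURNS

### 2.1. The elements of the system

a) The control is the ratio $c_n=C_n/K_n\in[\underline c,\bar c]$, where $0\le\underline c<\bar c$.

b) The state equation is
$$K_{n+1}=g(c_n)K_n,\qquad n=0,\dots,N-1,$$
with $K_0>0$ given and $K_N$ free. The function $g$ is positive, continuous and strictly decreasing. We put $a=g(\bar c)$ and $b=g(\underline c)$.

c) The utility index is $\mathcal U(C,K)=Kf(C/K)$, where $f$ is non-negative, continuous and strictly increasing.

d) The performance to be maximized is
$$\frac1\sigma\sum_{n=0}^{N-1}\rho^n\,\mathcal U(C_n,K_n)^\sigma,\qquad \rho>0,\quad\sigma\ne0.$$
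If $\sigma<0$, we require $f(\underline c)>0$.

No concavity is assumed, and the optimal controls need not be unique. A constant factor in $f$ does not affect them, so we normalize $f(\bar c)=1$.

*Definition 1*

The index $\tilde f$ expresses a *stronger preference for capital* than $f$ if $f/\tilde f$ is non-decreasing on $(\underline c,\bar c]$.

For smooth indices, $\mathcal U_K/\mathcal U_C=f/f'-c$. The definition therefore says that the second planner would everywhere give at least as much consumption for a unit of capital.

### 2.2. Conditions for optimality

To treat both signs of $\sigma$ together, let $\succeq$ mean $\ge$ if $\sigma>0$ and $\le$ if $\sigma<0$. Let "ext" mean max in the first case and min in the second. Put $w=f^\sigma$, $G=\rho g^\sigma$ and

$$\psi_0=0,\qquad \psi_{k+1}=\operatorname*{ext}_c\,[w(c)+G(c)\psi_k],\qquad \Delta_k=\psi_{k+1}-\psi_k. \tag{2.1}$$

We denote by $z_k$ any point at which this extremum is attained. Thus $z_0=\bar c$ and $\Delta_0=\psi_1=1$. The index $k$ counts time backwards.

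**Lemma 2.1**

A sequence of controls is optimal if and only if it has the form $c_n=z_{N-1-n}$. The numbers $\Delta_k$ are positive, and

$$G(z_{k-1})\preceq\frac{\Delta_k}{\Delta_{k-1}}\preceq G(z_k),\qquad k\ge1. \tag{2.2}$$

In particular, $z_k$ is non-increasing. On every optimal trajectory,

$$aD\le K_N/K_0\le bD,\qquad\text{where } D=(\rho^{1-N}\Delta_{N-1})^{1/\sigma}. \tag{2.3}$$

*Proof*

For any admissible controls, telescoping gives
$$\sum_{n=0}^{N-1}\rho^nK_n^\sigma w(c_n)=K_0^\sigma\psi_N+\sum_{n=0}^{N-1}\rho^nK_n^\sigma\,[w(c_n)+G(c_n)\psi_{N-1-n}-\psi_{N-n}].$$
Each bracket is $\preceq0$, and it vanishes exactly when $c_n$ attains the extremum. This proves the first statement.

Using $z_{k-1}$ in place of $z_k$ in (2.1), and conversely, we obtain
$$G(z_{k-1})\Delta_{k-1}\preceq\Delta_k\preceq G(z_k)\Delta_{k-1}.$$
Positivity follows by induction, and with it (2.2). Multiplying the relations (2.2), we get
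$$g(z_0)\cdots g(z_{N-2})\le D\le g(z_1)\cdots g(z_{N-1}).$$
Since $K_N/K_0=g(z_0)\cdots g(z_{N-1})$, this yields (2.3). ∎

For the MUBELIN model, the monotonicity of the control in time was proved in [3].

## 3. COMPARISON OF THE FINAL LEVELS OF CAPITAL

We compare two planners who differ only in their indices $f$ and $\tilde f$. A tilde marks the quantities belonging to the second.

### 3.1. Discrete time

**Theorem 3.1**

Let $\tilde f$ express a stronger preference for capital than $f$. Then $(\tilde\psi_k/\psi_k)^{1/\sigma}$ is non-decreasing in $k\ge1$. For every $N$ and any two optimal trajectories,

$$\frac{\tilde K_N}{K_N}\ \ge\ \frac ab\left(\frac{\tilde\psi_N}{\psi_N}\right)^{1/\sigma}\ \ge\ \frac ab .$$

*Proof*

Put $\kappa_k=\tilde\psi_k/\psi_k$ and $\Lambda_k=\tilde\Delta_k/\Delta_k$. Then $\Lambda_0=\kappa_1=1$. We shall prove that

$$\Lambda_k\succeq\kappa_{k+1}\succeq\kappa_k,\qquad k\ge1. \tag{3.1}$$

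The number $\kappa_{k+1}$ is a weighted mean of $\kappa_k$ and $\Lambda_k$. By induction, it is therefore enough to show that $\Lambda_{k-1}\succeq\kappa_k$ implies $\Lambda_k\succeq\kappa_k$. There are two cases.

**Case i)** $\tilde z_{k-1}\le z_k$.

By (2.2),
$$\frac{\tilde\Delta_k}{\tilde\Delta_{k-1}}\succeq G(\tilde z_{k-1})\succeq G(z_k)\succeq\frac{\Delta_k}{\Delta_{k-1}}.$$
Hence $\Lambda_k\succeq\Lambda_{k-1}\succeq\kappa_k$.

**Case ii)** $\tilde z_{k-1}>z_k$.

Put $c^*=\tilde z_{k-1}$. Since $c^*>\underline c$, the number $\lambda=\tilde w(c^*)/w(c^*)$ is defined and positive. Definition 1, with continuity at $\underline c$, gives
$$\tilde w(c)\preceq\lambda w(c)\ \text{ for } c\ge c^*,\qquad \tilde w(c)\succeq\lambda w(c)\ \text{ for } c\le c^*.$$
All of $\tilde z_0,\dots,\tilde z_{k-1}$ are at least $c^*$, and they are admissible for the first planner too. Therefore
$$\tilde\psi_k=\sum_{j<k}\tilde w(\tilde z_j)\prod_{j<i<k}G(\tilde z_i)\ \preceq\ \lambda\sum_{j<k}w(\tilde z_j)\prod_{j<i<k}G(\tilde z_i)\ \preceq\ \lambda\psi_k,$$
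that is, $\lambda\succeq\kappa_k$. Since $z_k<c^*$, it follows that $\tilde w(z_k)\succeq\kappa_kw(z_k)$. Hence
$$\tilde\psi_{k+1}\succeq\tilde w(z_k)+G(z_k)\tilde\psi_k\succeq\kappa_k[w(z_k)+G(z_k)\psi_k]=\kappa_k\psi_{k+1}.$$
Subtracting $\tilde\psi_k=\kappa_k\psi_k$, we get $\Lambda_k\succeq\kappa_k$.

This proves (3.1). Finally, by (2.3),
$$\frac{\tilde K_N}{K_N}\ge\frac ab\,\Lambda_{N-1}^{1/\sigma}\ge\frac ab\,\kappa_N^{1/\sigma}\ge\frac ab.\qquad∎$$

Neither the constant nor the hypothesis can be improved.

**Proposition 3.1**

Let $\sigma=\rho=1$.

a) Let $g(c)=R-c$, where $\bar c\le1$ and $\bar c<R$. Then $a/b$ cannot be replaced by a greater constant, even for $N=2$ and for utilities which are concave and increasing in both variables.

b) Let $f$ and $\tilde f$ be positive on $(0,\infty)$, with continuous positive derivatives. If $f/\tilde f$ is not non-decreasing, there are an interval $[\underline c,\bar c]$, an affine $g$ and a horizon for which $\tilde K_N/K_N<a/b$.

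*Proof*

a) For small $\varepsilon>0$ take
$$f(c)=1-(1-\varepsilon)(\bar c-c),\qquad \tilde f=\min\left\{\frac f{1-2\varepsilon},\ \frac{1+f}2\right\}.$$
Both utilities are concave and increasing, and $f/\tilde f$ is non-decreasing. The point $z_1$ maximizes $f(c)-c$, so $z_1=\underline c$. The slope of $\tilde f$ exceeds 1 before its corner and is less than 1 after it. Hence $\tilde z_1$ is the corner, at which $f=(1-2\varepsilon)/(1+2\varepsilon)$. As $\varepsilon\to0$ we have $\tilde z_1\to\bar c$, and $\tilde K_2/K_2=g(\tilde z_1)/b\to a/b$.

b) Choose $\bar c$ at which $f'/f<\tilde f'/\tilde f$, and normalize both indices there. For $\underline c$ close to $\bar c$ there are constants such that $f'<A<\tilde A<\tilde f'$ on $[\underline c,\bar c]$. Let $g(c)=1+\tau(\bar c-c)$ and $N=\lfloor\tilde A/\tau\rfloor$, where $\tau>0$.

By induction, $\tilde\psi_k=k$ and $\tilde z_k=\bar c$ for $k<N$. On the other hand $\psi_k\ge k$, so $z_k=\underline c$ for $k\ge A/\tau$. For small $\tau$ there are at least two such indices below $N$. Hence $\tilde K_N/K_N\le(a/b)^2<a/b$. ∎

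### 3.2. Continuous time

Let now $\dot K=\chi(c)K$, where $\chi$ is continuous and strictly decreasing. The controls are measurable, with values in $[\underline c,\bar c]$. The performance is $\sigma^{-1}\int_0^Te^{-\varrho t}\,\mathcal U(cK,K)^\sigma dt$, with $\varrho$ real and with $f,\sigma$ as in 2.1.

**Theorem 3.2**

If $\tilde f$ expresses a stronger preference for capital than $f$, then $\tilde K(T)\ge K(T)$ for every $T>0$ and any two optimal trajectories.

*Proof*

The function $H(\psi)=\operatorname{ext}_c[w(c)+(\sigma\chi(c)-\varrho)\psi]$ is Lipschitz, and it is convex or concave. Let $\Psi'=H(\Psi)$, $\Psi(0)=0$. Since $H(0)=1$ and $\Psi$ cannot reach a zero of $H$, we have $\Psi'>0$. With $P(t)=e^{-\varrho t}K(t)^\sigma$,
$$Pw(c)+\frac d{dt}[P\,\Psi(T-t)]=P\,[w(c)+(\sigma\chi(c)-\varrho)\Psi(T-t)-H(\Psi(T-t))].$$
After integration, we see that a control is optimal exactly when it attains the extremum defining $H(\Psi(T-t))$ almost everywhere. Such controls exist, since the extremal points are monotone in $\psi$.

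The function $H$ is differentiable outside a countable set. So an optimal control satisfies $\dot P/P=H'(\Psi(T-t))$ almost everywhere. As $(\ln H(\Psi))'=H'(\Psi)$ almost everywhere, we obtain
$$P(T)/P(0)=H(\Psi(T)).$$

For large $N$ put $\tau=T/N$, and consider the discrete system with $\rho=1$ and $g=[1+\tau(\sigma\chi-\varrho)]^{1/\sigma}$. Equation (2.1) becomes $\Delta_k=H(\tau\psi_k)$. Thus $\tau\psi_k$ is Euler's scheme for $\Psi$, and $\Delta_N\to H(\Psi(T))$. By (3.1), $\tilde\Delta_N\succeq\Delta_N$. In the limit $\tilde P(T)\succeq P(T)$, which is the assertion. ∎

## 4. THE MUBELIN MODEL. NECESSARY AND SUFFICIENT CONDITION FOR MONOTONICITY

### 4.1. The model

In the model of [3],
$$K_{n+1}=(1-\mu+\beta u_n)K_n,\qquad C_n=(1-u_n)\beta K_n,\qquad u_n\in[\gamma,\delta],$$
where $0\le\gamma<\delta\le1$. We assume throughout that $0\le\mu<1$ and $\beta>\mu$. We put

$$r=\beta-\mu,\quad R=1+r,\quad h=\beta(1-\gamma),\quad\theta=\frac{1-\delta}{1-\gamma},\quad p=1-\alpha,\quad q=\frac{\alpha h}p.$$

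In the variable $x=c/h=(1-u)/(1-\gamma)\in[\theta,1]$, this is the system of section 2 with
$$\sigma=\rho=1,\qquad f=x^p,\qquad g=R-hx,\qquad a=R-h,\qquad b=R-h\theta.$$
A greater $\alpha$ expresses a stronger preference for capital. With $y_k=h\psi_k$, equation (2.1) reads

$$y_0=0,\qquad y_{k+1}=\max_{\theta\le x\le1}\,[hx^p+(R-hx)y_k]. \tag{4.1}$$

Let $x_k$ be the greatest maximizer, and $K_n(\alpha)$ the resulting trajectory. For $\alpha>0$ the maximizer is unique: it is the point of $[\theta,1]$ nearest to $(p/y_k)^{1/\alpha}$, with $x_0=1$. Substitution in (4.1) gives

$$y_{k+1}=(R+qx_k)y_k\ \text{ if } x_k=(p/y_k)^{1/\alpha};\qquad y_{k+1}\le p(R+q)\ \text{ if } y_k\le p. \tag{4.2}$$

Finally, put $Y_0=0$ and $Y_k=h(1+a+\dots+a^{k-1})$. Then $y_k\ge Y_k$, with equality as long as $Y_{k-1}\le p$.

### 4.2. The threshold $1/e$

**Proposition 4.1**

Let $Y_{m-1}<1<Y_m$ and $N>m$. Let $\alpha\in(0,1)$ satisfy $\alpha\le1-Y_{m-1}$, and suppose that $\xi=(p/Y_m)^{1/\alpha}>\theta$. Then
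$$\frac{K_N(\alpha)}{K_N(0)}\le\frac{R-h\xi}{R-h\theta}<1.$$

*Proof*

Both planners have $x_k=1$ for $k<m$, and $y_m=Y_m$. The planner with weight 0 has $x_k=\theta$ for all $k\ge m$. The other has $x_m=\xi$, and $x_k\ge\theta$ for $k>m$. ∎

**Theorem 4.1**

For given $\gamma$ and $\delta$, the following statements are equivalent.

i) For all $\beta,\mu,N$, the final capital $K_N(\alpha)$ is non-decreasing on $[0,1)$.

ii) For all $\beta,\mu,N$, every optimal rate $u_n(\alpha)$ is non-decreasing on $[0,1)$.

iii) $(1-\delta)/(1-\gamma)\ge1/e$.

*Proof*

Clearly ii) implies i).

That iii) implies ii) is the usual argument of increasing differences. By (4.1), $y_k$ is non-decreasing in $\alpha$. For $x\ge1/e$,
$$\frac{\partial}{\partial\alpha}\ln(px^{-\alpha})=-\frac1p-\ln x\le0.$$
Hence the derivative $h(px^{-\alpha}-y_k)$ of the maximand is non-increasing in $\alpha$, and so is $x_k$.

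Let now $\theta<1/e$. Take $\mu=\beta\gamma$, so that $a=1$ and $Y_k=kh$. Fix a large $m$. Since $(1-\alpha)^{1/\alpha}\to1/e$ as $\alpha\to0$, there is an $\alpha\in(0,1/m)$ with $(1-\alpha)^{1/\alpha}>\theta$. If $h$ exceeds $1/m$ by sufficiently little, Proposition 4.1 applies. Thus i) fails for every $N>m$. ∎

The next proposition shows that Theorem 3.1 has no analogue at intermediate moments.

**Proposition 4.2**

Let $\gamma=0$ and $\delta=1$. For every $\varepsilon>0$ there are $\beta,\mu,N$ and $n<N$ such that $a/b>1-\varepsilon$ and $K_n(\tfrac12)<\varepsilon K_n(0)$.

*Proof*

Fix $\beta=h\le\min(\varepsilon,1/3)$. Let $\mu=h-r$ and $N=\lfloor1/r\rfloor$, with $r\to0$. Then $a/b=1-h/R>1-\varepsilon$.

The inequality $Y_k>1$ is equivalent to $a^k<r/h$. It holds from an index $k_0=O(\ln(1/r))$ onwards. For $n=N-k_0$ we thus have $K_n(0)=K_0R^n$.

For $\alpha=\frac12$, (4.2) gives $x_{k+1}\ge x_k(R+hx_k)^{-2}$, and hence $1/x_{k+1}\le R^2(1/x_k+1)$. By induction, $1/x_k\le R^{2k}(k+1)\le e^2(k+1)$ for $k\le N$. Therefore
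$$\frac{K_n(\frac12)}{K_n(0)}=\prod_{k=k_0}^{N-1}\Big(1-\frac{hx_k}R\Big)\le\exp\Big(-\frac h{e^2R}\sum_{k=k_0}^{N-1}\frac1{k+1}\Big)\to0.\qquad∎$$

## 5. QUALITATIVE PROPERTIES OF THE MODEL WITH A SHORT PERIOD

### 5.1. Statement of the result

Shortening the period multiplies $\beta$ and $\mu$ by the same factor. We therefore fix $\gamma$, $\delta$ and $\mu/\beta$, and let $r\to0$. The ratio $\nu=h/r$ is then constant. Put
$$T_0=\frac{\ln\nu}{\nu-1}\qquad(T_0=1\text{ if }\nu=1).$$
Summing the progression $Y_k$, we find that the first index with $Y_k>1$ is $(T_0+o(1))/r$. We fix $T>T_0$ and suppose that $N\ge T/r$. In other words, the horizon is long enough for even the planner with $\alpha=0$ to invest above the minimum.

*Definition 2*

The numbers $1-Y_k$ which lie in $(0,1)$ are the *switching values* of $\alpha$.

At these values the last phase of the plan, in which $u_n=\gamma$, becomes one period shorter.

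**Theorem 5.1**

For all sufficiently small $r$ and all $N\ge T/r$ the following statements hold, with constants depending only on $\nu,\theta,T$.

a) If $\delta<1$, there is a constant $M$ such that $K_N(\alpha)$ is non-decreasing on $[Mr,1)$.

b) If $\delta=1$, then:

1. the infimum of those $\alpha$ for which $K_N$ is non-decreasing on $[\alpha,1)$ equals $\sqrt{r/2}+O(r)$;
2. the number of switching values at which $K_N$ has a strict local minimum equals $(2r)^{-1/2}+O(1)$;
3. the set on which $dK_N/d\alpha<0$ has measure $\frac13\sqrt{r/2}+O(r\ln(1/r))$.

### 5.2. The derivative of the final capital

Let $0<\alpha<1$. In the rest of this section, $x_k$ and $y_k$ denote the sequences defined by (4.1) with $\theta=0$. For $\theta>0$ the optimal controls are then $\max(\theta,x_k)$. Indeed, the two recurrences agree until the first index with $x_k\le\theta$, and afterwards the constrained control stays at $\theta$, by Lemma 2.1.

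Let $m$ be the first index with $Y_m>p$. Since $T>T_0$, there is a constant $d_0>0$ such that, for small $r$,

$$N-m\ge d_0/r. \tag{5.1}$$

Let $m'$ be the smaller of $N$ and the first index with $x_k\le\theta$; if $\theta=0$, then $m'=N$. All sums below run over $m\le k<m'$. For $k\ge m$ put
$$\ell_k=-\ln x_k,\qquad r_k=r+qx_k,\qquad s_k=\frac{\ln(1+r_k)}\alpha,\qquad\zeta=\frac{r+q}\alpha.$$
By (4.2),

$$y_{k+1}=(1+r_k)y_k,\qquad\ell_{k+1}=\ell_k+s_k,\qquad\frac{\ln R}\alpha\le s_k\le\zeta,\qquad0<\ell_m\le\zeta. \tag{5.2}$$

The function $L(\alpha)=\ln K_N(\alpha)$ is locally Lipschitz on $(0,1)$. Between switching values $m$ is constant and the $y_k$ are smooth. There we define
$$v_k=\ell_k-\frac d{d\alpha}\ln y_k,\qquad S=\sum x_k,\qquad Q=\sum x_kv_k.$$

**Lemma 5.1**

For almost every $\alpha$, and for every non-switching $\alpha$ if $\theta=0$,

$$\frac\alpha hL'(\alpha)=\sum\frac{x_k}{R-hx_k}\Big(\frac1p-v_k\Big). \tag{5.3}$$

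Moreover $0\le v_k\le\ell_k$, and

$$v_m=\ell_m,\qquad v_{k+1}=s_k+\pi_kv_k,\qquad\text{where }\pi_k=1-\frac{hx_k}{p(1+r_k)}. \tag{5.4}$$

*Proof*

Differentiating $\alpha\ell_k=\ln y_k-\ln p$, we get $\alpha\,d\ell_k/d\alpha=1/p-v_k$. This gives (5.3). For $\theta>0$ we use here that $dx_k/d\alpha=0$ almost everywhere on the set where $x_k=\theta$.

Next,
$$\frac{dr_k}{d\alpha}=\frac{hx_k}{p^2}-\frac{hx_k}p\Big(\frac1p-v_k\Big)=\frac{hx_kv_k}p.$$
With (5.2) and $y_m=Y_m$, this gives (5.4). Since $\pi_k=(R-hx_k)/(1+r_k)$ lies in $(0,1)$, the bounds for $v_k$ follow by induction. ∎

For $\theta=0$ and small $\alpha$, the positive and negative terms of (5.3) almost cancel. The next lemma accounts for this cancellation exactly.

**Lemma 5.2**

Put $\eta_k=\alpha x_k/r_k$ and
$$A_k=\frac{\alpha s_ke^{-s_k}}{r_{k+1}},\qquad B_k=\frac r{r_{k+1}}\cdot\frac{\alpha(1-e^{-s_k})}{r_k}+\frac{qx_{k+1}}{r_{k+1}}\cdot\frac1{1+r_k}.$$
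Then

$$\sum B_kx_kv_k=\sum A_kx_k+\eta_m\ell_m-\eta_{m'}v_{m'}, \tag{5.5}$$

and consequently

$$Q\le e^{\zeta}\,(S+1-\eta_{m'}v_{m'}). \tag{5.6}$$

*Proof*

Since $x_{k+1}=e^{-s_k}x_k$, we have $r_{k+1}-e^{-s_k}r_k=r(1-e^{-s_k})$. This gives
$$\eta_k-\pi_k\eta_{k+1}=B_kx_k,\qquad \eta_{k+1}s_k=A_kx_k.$$
By (5.4), $\eta_{k+1}v_{k+1}-\eta_kv_k=A_kx_k-B_kx_kv_k$. Summation yields (5.5).

From $\alpha s_k\le r_k$ and $e^{-s_k}r_k\le r_{k+1}$ we get $A_k\le1$. The number $B_k$ is a weighted mean of $\alpha(1-e^{-s_k})/r_k$ and $1/(1+r_k)$. Both are at least $e^{-s_k}$, because
$$e^{s_k}=(1+r_k)^{1/\alpha}\ge1+r_k/\alpha.$$
Hence $B_k\ge e^{-\zeta}$. Finally, $\eta_m\ell_m\le x_m(r+q)/r_m\le1$. These three bounds give (5.6). ∎

### 5.3. Proof of Theorem 5.1

We consider only values of $\alpha$ at which (5.3) holds, and we suppose $r$ small.

**Step 1)** *$L'\ge0$ for $p\le\sqrt r$.*

If $\theta>0$, then $v_k\le\ell_k<\ln(1/\theta)<1/p$ for $k<m'$, so no term of (5.3) is negative.

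Let $\theta=0$. We have $Y_m\le h+ap\le1$ and $\alpha\ge\frac12$. Hence $x_m\ge p^2$ and $\ell_m\le2\ln(1/p)\le1/(2p)$. The first term of (5.3) is therefore at least $p/(2R)$.

A term can be negative only if $\ell_k>1/p$. Its modulus is then at most $\ell_ke^{-\ell_k}/a\le e^{-\ell_k/2}/a$. Since $s_k\ge\ln R$ and $1/r\le p^{-2}$, these moduli add up to at most
$$\frac{e^{-1/(2p)}}{a(1-R^{-1/2})}=O\big(p^{-2}e^{-1/(2p)}\big).$$
This is less than $p/(2R)$.

**Step 2)** *There is a constant $M_1\ge1$ such that $L'>0$ for $\alpha\ge M_1\sqrt r$, $p\ge\sqrt r$.*

Let $\alpha\ge\sqrt r$ and $p\ge\sqrt r$. Then
$$r\le\zeta=\frac r\alpha+\frac{\nu r}p\le(1+\nu)\sqrt r.$$
Fix $d_1\in(0,d_0]$ with $e^{-d_1}>\theta$. By (5.1) and (5.2), the sum $S$ contains at least $\lfloor d_1/\zeta\rfloor$ terms which are not less than $e^{-d_1}$. Hence $1/S=O(\sqrt r)$, and (5.6) gives $Q/S\le1+O(\sqrt r)$. By (5.3),
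$$\frac{\alpha L'}{hS}\ge\frac1{pR}-\frac Q{aS}\ge\alpha-O(\sqrt r).$$
The assertion follows.

**Step 3)** *Expansions for $M_2r\le\alpha\le M_1\sqrt r$.*

Put $s=r/\alpha$. We shall take the constant $M_2$ large, so that $s\le1/M_2$ is small. The implied constants below do not depend on $M_2$. In this range $\alpha\le M_1^2s$ and $r\le M_1^2s^2$. Also $q=O(\alpha r)=O(rs)$. Consequently
$$\zeta=O(s),\qquad r_k=r(1+O(s)),\qquad s_k=s+O(s^2),$$
$$\alpha s_k=r_k(1+O(s^2)),\qquad r_k-r_{k+1}=qx_k(1-e^{-s_k})=O(rs^2).$$
It follows that $A_k=1-s+O(s^2)$.

In the weighted mean $B_k$, the first number is $1-s/2+O(s^2)$. The second differs from it by $O(s)$ and has weight $O(s)$. Hence $B_k=1-s/2+O(s^2)$.

From $\sum x_k(1-e^{-s_k})=x_m-x_{m'}$, and from (5.1) and (5.2), we obtain

$$S=\frac{1+O(s)}s\,(x_m-x_{m'}),\qquad\eta_k=\frac{1+O(s)}s\,x_k,\qquad\ell_N\ge\frac{d_0}{2\alpha}. \tag{5.7}$$

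Finally, (5.3) becomes

$$\frac{\alpha L'}{hS}=1+\alpha+O(s^2)-(1+O(s^2))\frac QS. \tag{5.8}$$

**Step 4)** *The case $\delta<1$.*

Here $\theta>0$. By (5.2) and (5.7), we have $m<m'<N$ and $\ell_{m'}=\ln(1/\theta)+O(s)$. By (5.4),
$$\ell_{m'}-v_{m'}=\sum(1-\pi_k)v_k\le\frac hp\,S\ln\frac1\theta=O(s).$$
Using (5.7) and $x_m=1+O(s)$, we deduce from (5.6) that
$$\frac QS\le1-\frac{\theta\ln(1/\theta)}{1-\theta}+O(s).$$
If $M_2$ is large, (5.8) is therefore positive. Together with steps 1) and 2), this proves a).

**Step 5)** *The case $\delta=1$.*

Now $m'=N$. By the last relation in (5.7), both $x_N$ and $x_Nv_N$ are $O(\alpha^2)=O(s^2)$. Hence
$$S=\frac{1+O(s)}s,\qquad\frac{\eta_m\ell_m}S=\ell_m+O(s^2),\qquad\frac{\eta_Nv_N}S=O(s^2).$$
Since $v_k\ge0$, we may insert the expansions of $A_k$ and $B_k$ in (5.5). We find
$$\frac QS=1-\frac s2+\ell_m+O(s^2).$$

The number $\alpha$ lies between the consecutive switching values $\alpha_-=1-Y_m$ and $\alpha_+=1-Y_{m-1}$. From $Y_m=h+aY_{m-1}$ we get

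$$\alpha_+-\alpha_-=r+(h-r)\alpha_+. \tag{5.9}$$

Thus $\alpha_+=\alpha+O(r)$, and the distance (5.9) equals $r(1+O(s))$. Put $\omega=(\alpha-\alpha_-)/r$; it runs from $0$ to $1+O(s)$. Then
$$\ell_m=\frac1\alpha\ln\frac{1-\alpha_-}{1-\alpha}=\omega s+O(s^2).$$
Substituting in (5.8) and dividing by $s$, we conclude that $L'(\alpha)$ has the sign of

$$\frac{\alpha^2}r+\frac12-\omega+O\Big(\frac r\alpha\Big). \tag{5.10}$$

Choose $M_2$ so large that the error terms are less than $1/8$ in modulus. Immediately to the right of a switching value, (5.10) is positive. Immediately to the left of one, it equals
$$\frac{\alpha^2}r-\frac12+O\Big(\frac r\alpha\Big),$$
and an expression of this form bounds (5.10) from below everywhere.

This expression is negative for $\alpha\le\sqrt r/2$. For $\alpha\ge\sqrt r/2$ its error term is $O(\sqrt r)$, whereas
$$\Big|\frac{\alpha^2}r-\frac12\Big|\ge\frac{|\alpha-\sqrt{r/2}|}{\sqrt{2r}}.$$
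Taking steps 1) and 2) into account, we obtain a constant $M_3$ with two properties:

- $K_N$ is non-decreasing on $[\sqrt{r/2}+M_3r,\,1)$;
- every switching value in $(M_2r,\ \sqrt{r/2}-M_3r)$ is a strict local minimum.

By (5.9), the switching values below $M_1\sqrt r$ are spaced at distances $r(1+O(\sqrt r))$, and the first of them is $O(r)$. Statements 1 and 2 follow.

By (5.10), the part of $(\alpha_-,\alpha_+)$ on which $L'<0$ has relative length $\max(0,\frac12-\alpha^2/r)+O(r/\alpha)$. The total measure is therefore
$$\int_0^{\sqrt{r/2}}\Big(\frac12-\frac{\alpha^2}r\Big)d\alpha+O(r)+O\Big(\int_r^{M_1\sqrt r}\frac r\alpha\,d\alpha\Big)=\frac13\sqrt{\frac r2}+O\Big(r\ln\frac1r\Big).$$
This is statement 3. ∎

*REMARK*

By Theorem 3.1, the relative depth of any reversal is at most $1-a/b=O(r)$. For $\delta=1$, a finer division of time thus gives more reversals but a smaller bound on their depth. In continuous time there are none, by Theorem 3.2.

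## 6. CONCLUSIONS FOR THE CONVENTIONAL DATA OF THE MUBELIN MODEL

In RUN II of [3], $\gamma=0.1$ and $\delta=0.4$, so that $\theta=2/3>1/e$. By Theorem 4.1, the monotonicity of $K_N$ observed there holds for all $\alpha$ and all horizons. The same is true of the final consumption $C_{N-1}=hK_N/a$.

The authors of [3] intended to widen the range of the control in later computations. With $\gamma=0.1$, monotonicity is guaranteed for all data exactly as long as
$$\delta\le1-0.9/e=0.6689\ldots$$

In RUN I, $\gamma=0$ and $\delta=1$, and monotonicity fails for one of the technologies used there. Variant I.7 has $\beta=0.643$, $\mu=0.052$, $N=30$ and $K_0=1000$, so that $Y_1=0.643$ and $Y_2=1.252564$. For $\alpha=1/3$, Proposition 4.1 applies with $m=2$ and $\xi>0.15$. It shows that more than 6% of the final capital is lost in comparison with $\alpha=0$.

| $\alpha$ | $K_{30}$ | Origin of the value |
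|---|---|---|
| 0 | $3.98\cdot10^8$ | $1000\cdot0.948^2\cdot1.591^{28}$ |
| 1/3 | less than $3.75\cdot10^8$ | Proposition 4.1 |
| 0.643 | $5.09\cdot10^8$ | computed in [3] |

The introduction of capital into the utility function can therefore reduce the stock which it was meant to protect. By Theorem 3.1, however long the plan, the reduction never exceeds that caused by investing at the rate $\gamma$ instead of $\delta$ during one period.
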